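\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\mathbf{I}}

\title{Optimal Motions of an Elastic Rod with Spaced Actuators:\\ Uniform Controllability and the Continuum Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Longitudinal motions of an inhomogeneous elastic rod with impedance of bounded variation are studied. The rod is driven by end loads and by finitely many actuators, each producing a spatially constant normal force. The actuators may have unequal widths and may be separated by gaps. Any two finite-energy states can be joined in any time exceeding twice the largest actuator pitch, measured in travel time, and the motion of least mean energy is unique. This extends the theorems of Kostin and Gavrikov on a uniform rod with equal adjoining actuators. We then let the widths tend to zero while the covered fraction of the rod converges weakly to a density $\theta$. Let $\ell$ be the longest travel time across an interval where $\theta$ vanishes. For every horizon $T>\ell$, exact control is achieved with inputs bounded in $L^2$ independently of the number of actuators, and the optimal motions converge weakly to the solution of an explicit limit problem. In that problem the gaps produce a penalty on the control force. For $T<\ell$, the cost of a rigid shift tends to infinity.
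\end{abstract}

\section{Introduction}

An elastic rod is a basic test case for the control of systems with distributed parameters \cite{Lions}. Loads at its ends cannot steer it faster than a wave crosses it, while a force that varies freely in space can do so in any time. A real device lies between these extremes, since it has many actuators but only one signal for each. Whether it behaves like the continuum model is not obvious. For waves, other kinds of discretization are known to make the control cost blow up \cite{Zuazua}.

Kostin and Gavrikov \cite{KG} studied a uniform rod that is loaded at the ends and covered without gaps by $N>1$ equal actuators, each crossed by a wave in time $\lambda$. They showed that all transitions are possible for $T>2\lambda$, and that some are impossible for $T<2\lambda$. They also proved that the motion of least mean energy is unique and reduced its computation to ordinary differential equations. Spaced actuators, inhomogeneous rods, and the limit of infinitely many actuators are listed there as subjects for further work. Computations in \cite{KG22} suggest that the optimal cost has a limit as $N\to\infty$, and the proof is left open.

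Periodically spaced actuators were treated in \cite{GK23}, with the terminal energy penalized instead of the terminal state being prescribed. Ammari and Sini \cite{AS} described the states reachable by a fixed set of point sources on a uniform infinite string, and found small divisors in the cost. Minimal times for inputs that vary freely on an open set are given by Hu and Olive \cite{HO}. For inputs of that kind, Privat, Tr\'elat, and Zuazua \cite{PTZ} relax the control region to a density. These works do not give estimates uniform in the number of scalar actuators.

In this paper, the impedance of the rod is any function of bounded variation, so layered rods are included. Some restriction is natural, because boundary observability can fail for H\"older coefficients \cite{CZ}. The widths of the actuators and of the gaps are arbitrary. Three results are obtained.

(i) Controllability and unique solvability of the optimal control problem (OCP) hold for $T>2\lambda$, where $\lambda$ is now the largest pitch, and one end load suffices for controllability (Theorems~\ref{th:1} and~\ref{th:4}). For periodic actuators on a uniform rod, this time is sharp up to a relative error $O(1/N)$ (Theorem~\ref{th:2}).

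(ii) Suppose that the widths tend to zero and the coverage converges weakly to a density $\theta$. Then controllability is uniform when $T$ exceeds the longest travel time across an interval on which $\theta$ vanishes, and it is not uniform for smaller $T$ (Theorems~\ref{th:3} and~\ref{th:5}). No periodicity or arithmetic condition is needed.

(iii) Above this threshold the optimal costs converge, and the optimal motions converge weakly (Theorem~\ref{th:5}). For $\theta=1$, which is the case of \cite{KG,KG22}, the limit solves a second-order elliptic equation in time and space. Where $0<\theta<1$, the control force is penalized with the weight $(1-\theta)/\theta$, although the original cost has no such term.

We integrate the equations along the rod and join a forward solution to a backward one, as in the constructive method of Li and Rao \cite{LR}. Estimates in the spatial direction for coefficients of bounded variation are known from \cite{FZ}. We also use temperate Fourier weights \cite[Sect.~10.1]{Hor} and the usual scheme of $\Gamma$-convergence \cite{DM}. The main new step is the uniform bound. A fixed number of pairs of thin actuators can steer the rod so that the field is large only inside those actuators, and averaging over the choice of the pairs removes the large values.

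Sect.~\ref{sec:2} describes the model and the OCP. Admissible motions are constructed and estimated in Sect.~\ref{sec:3}. The optimal motions, their limit, and examples are the subject of Sect.~\ref{sec:4}, and Sect.~\ref{sec:5} lists the remaining questions.

\section{Statement of the Control Problem}\label{sec:2}

The rod occupies $I_L=(0,L)$, time runs over $I_T=(0,T)$, and $\Omega=I_T\times I_L$. Throughout the paper, the linear density $\rho$ and the stiffness $\kappa$ are measurable and lie between two positive constants, and the impedance $Z=\sqrt{\rho\kappa}$ has bounded variation.

\subsection{Generalized Equations of Motion}

Following \cite{KG}, we describe the rod by the displacement $v$ and the dynamic potential $r$, which satisfy $r_x=\rho v_t$ and $r_t=\kappa v_x+f$. Here $f$ is the force of the actuators. We take the travel time $\int_0^x\sqrt{\rho/\kappa}\dd x'$ as a new coordinate and keep the letters $x$ and $L$. The equations and the energy retain their form, with both $\rho$ and $\kappa$ replaced by $Z$. \emph{All lengths below are travel times.}

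A \emph{motion} is a pair $v,r\in H^1(\Omega)$ such that
\begin{equation}\label{eq:motion}
r_x=Zv_t,\qquad r_t=Zv_x+f,\qquad \frac{\mathrm d}{\mathrm dt}r(t,0)=f^-(t),\qquad \frac{\mathrm d}{\mathrm dt}r(t,L)=f^+(t),
\end{equation}
with end loads $f^\pm\in L^2(I_T)$. A \emph{state} consists of a displacement in $H^1(I_L)$ and a momentum density in $L^2(I_L)$.

\subsection{Control Elements and Their Density}

An \emph{arrangement} is a set of control elements $(a_k,b_k)$ with $0\le a_1<b_1\le a_2<\dots<b_N\le L$. Their widths are $w_k=b_k-a_k$. The force $f$ equals an input $f_k\in L^2(I_T)$ on the $k$th element and vanishes in the gaps. The \emph{pitch} is
\[
\lambda=\max_{0\le k\le N}(a_{k+1}-a_k),\qquad a_0=0,\quad a_{N+1}=L.
\]

For a sequence of arrangements indexed by $n$, let $\theta_n$ be the indicator function of the union of the elements. The limit theorems assume that
\begin{equation}\label{eq:A}
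\max_k w_k\to0,\qquad \theta_n\to\theta\ \text{ weakly-$*$ in }L^\infty(I_L)\qquad(n\to\infty).
\end{equation}
The second condition always holds along a subsequence. We denote by $\ell$ the largest length of an interval on which $\theta=0$ a.e., with $\ell=0$ if there is none. In \cite{KG}, $\theta=1$ and $\ell=0$.

\subsection{Optimal Control Problem}

For two states $(v_i,p_i)$, $i=0,1$, put $r_i(x)=\int_0^xp_i\dd x'$ and $D=\sum_i(\|v_i\|_{H^1}+\|p_i\|_{L^2})$.

\begin{problem}\label{pr:1}
Find inputs $f_k,f^\pm$, a motion $(v,r)$, and a constant $c_1$ such that
\[
v(0,\cdot)=v_0,\qquad r(0,\cdot)=r_0,\qquad v(T,\cdot)=v_1,\qquad r(T,\cdot)=r_1+c_1 .
\]
\end{problem}

\begin{problem}\label{pr:2}
Among the solutions of Problem~\ref{pr:1}, minimize the mean energy
\[
E[v]=\frac1{2T}\int_\Omega Z\,(v_t^2+v_x^2)\dd\Omega .
\]
\end{problem}

On motions, $E$ coincides with the cost in \cite{KG}. The rod is \emph{controllable} in time $T$ if Problem~\ref{pr:1} is solvable for all pairs of states. The infimum of such $T$ is the \emph{critical time} $T^*$.

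\section{Construction of Admissible Motions}\label{sec:3}

\subsection{Representation of the Solution by Transfer Matrices}

The \emph{field} of a motion is the column $U=(V,S)=(v_t,Zv_x)$. Away from the edges of the elements it satisfies
\begin{equation}\label{eq:side}
U_x=A_ZU_t,\qquad A_Z=\begin{pmatrix}0&1/Z\\ Z&0\end{pmatrix}.
\end{equation}
The Laplace transform $\hat u(z)=\int_{\mathbb R}e^{-zt}u\dd t$ turns \eqref{eq:side} into $\hat U_x=zA_Z\hat U$. Let $M(x,x')$ be the transfer matrix of this system from $x'$ to $x$. It is entire in $z$, real for real $z$, and has determinant one. For a constant impedance $\zeta$ and a distance $w$, it equals
\begin{equation}\label{eq:Mconst}
M_\zeta(w)=\Id+\tfrac12(e^{zw}-1)(\Id+A_\zeta)+\tfrac12(e^{-zw}-1)(\Id-A_\zeta).
\end{equation}
Let $U^+=(V^+,S^+)$ be the solution with $U^+(L)=e^{-zL}(1,-Z(L-))$. We write $\nu(a,b)$ for the variation of $\log Z$ on the open interval $(a,b)$, and $e_1,e_2$ for the coordinate vectors.

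\begin{lemma}\label{le:1}
With a constant $C$ depending only on $Z$,
\begin{gather}
|M(x,x')|\le Ce^{|x-x'||\re z|},\label{eq:Ma}\\
|M(b,a)-M_{Z(a+)}(b-a)|\le C\nu(a,b)\,e^{(b-a)|\re z|}\qquad(a<b),\label{eq:Mb}\\
C^{-1}e^{-x\re z}\le|V^+(x)|\le|U^+(x)|\le Ce^{-x\re z}\qquad(\re z\ge0).\label{eq:Mc}
\end{gather}
\end{lemma}

\begin{proof}
On the interval concerned, $Z$ is an $L^1$ limit of step functions with the same bounds, the same end values, and no larger variation of the logarithm. The transfer matrices converge for each $z$, so we may assume that $Z$ is a step function.

Use the variables $P=Z^{1/2}V+Z^{-1/2}S$ and $Q=Z^{1/2}V-Z^{-1/2}S$. A step of length $d$ acts as $\operatorname{diag}(e^{zd},e^{-zd})$. A jump $2\alpha$ of $\log Z$ acts as
\[
H=\begin{pmatrix}\cosh\alpha&\sinh\alpha\\ \sinh\alpha&\cosh\alpha\end{pmatrix},\qquad |H|=e^{|\alpha|},\quad |H-\Id|=e^{|\alpha|}-1 .
\]
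Multiplying the norms gives \eqref{eq:Ma}. Replacing the factors $H$ by $\Id$ one at a time gives \eqref{eq:Mb}, since the changes of variables at $a$ and $b$ differ by at most $C\nu(a,b)$.

The upper bound in \eqref{eq:Mc} follows from \eqref{eq:Ma}. The quantity $|Q|^2-|P|^2=-4\re(V\bar S)$ is preserved by $H$. After a step of length $d$ to the left, it is at least $e^{2d\re z}$ times its previous value. Hence $|V^+(x)||S^+(x)|\ge Z(L-)e^{-2x\re z}$, which gives the lower bound.
\end{proof}

Two forms of the Paley--Wiener theorem will be used. First, by \eqref{eq:Ma}, $M(x,x')$ is the transform of a distribution supported in $|t|\le|x-x'|$. Convolution with it, also denoted by $M(x,x')$, is bounded on $L^2(\mathbb R)$. It therefore acts on $L^2_{\rm loc}$ and is bounded in the norm $\|u\|_*=\sup_t\|u\|_{L^2(t,t+1)}$. Second, a function $u\in e^{\gamma t}L^2(\mathbb R)$ vanishes for $t<0$ if and only if $\hat u$ belongs to the Hardy space $H^2$ of the half-plane $\re z>\gamma$. In particular, a bounded analytic multiplier on this half-plane preserves the property of vanishing for $t<t_0$.

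We write $W(x)$ for the time signal $W(\cdot,x)$. A field $W$ on $\mathbb R\times[0,L]$ is \emph{passive} if $W(x)=M(x,x')W(x')$ for all $x,x'$ and $\|W\|_*:=\sup_x\|W(x)\|_*<\infty$. It solves \eqref{eq:side} and is determined by its value at any one point.

Let $v^0$ be the unforced vibration of the rod with free ends that has the state $(v_0,p_0)$ at $t=0$. Let $v^1$ be the one with the state $(v_1,p_1)$ at $t=T$. Their fields $U^i=(V^i,S^i)$ are passive, and
\begin{equation}\label{eq:free}
\|U^0\|_*+\|U^1\|_*\le CD .
\end{equation}
Indeed, a finite sum of eigenmodes is passive, and so
$\|U(x)\|^2_{L^2(t,t+1)}\le C\|U(x')\|^2_{L^2(t-L,t+1+L)}$.
After integration in $x'$, the right side is bounded by a multiple of the conserved energy. The general case follows by density.

Given a passive field $W$ and inputs $f_k\in L^2(\mathbb R)$ supported in $[0,T]$, put
\begin{equation}\label{eq:rep}
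U(x)=W(x)+\sum_k\big[\mathbf 1_{x\ge b_k}M(x,b_k)-\mathbf 1_{x\ge a_k}M(x,a_k)\big]e_2f_k .
\end{equation}

\begin{lemma}\label{le:2}
Suppose that the field \eqref{eq:rep} equals $U^0$ for $t<0$ and $U^1$ for $t>T$, and that $\int_0^TV(t,y)\dd t=v_1(y)-v_0(y)$ at some point $y$. Then it is the field of a solution of Problem~\ref{pr:1}.
\end{lemma}

\begin{proof}
The functions $V$ and $S+f$ are continuous in $x$ with values in $L^2_{\rm loc}(\mathbb R)$, and \eqref{eq:side} holds between the edges. Thus the forms $V\dd t+Z^{-1}S\dd x$ and $(S+f)\dd t+ZV\dd x$ are closed. Their primitives $v,r$ satisfy \eqref{eq:motion}, the loads being the end values of $S+f$. Choose the primitives to satisfy the initial conditions. For $t>T$ we have $r_x=Zv^1_t$, and $v-v^1$ is constant. The condition at $y$ makes this constant zero.
\end{proof}

Both constructions below start from a smooth function $\chi(t)$, equal to $1$ for $t\le0$ and to $0$ for $t\ge T$, and from the passive field with
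\begin{equation}\label{eq:start}
W(y)=\Big(\big(\chi v^0+(1-\chi)v^1\big)_t,\ \chi S^0+(1-\chi)S^1\Big)\Big|_{x=y}.
\end{equation}
The point $y$ will lie to the left of all elements used. The integral condition of Lemma~\ref{le:2} then holds automatically.

\subsection{Solvability for a Fixed Arrangement}

\begin{theorem}\label{th:1}
For every arrangement and every $T>2\lambda$, Problem~\ref{pr:1} is solvable for all pairs of states, and one may take $f^-=0$.
\end{theorem}

\begin{proof}
Choose $\chi$ equal to $1$ for $t\le\lambda$ and to $0$ for $t\ge T-\lambda$. Define $W$ by \eqref{eq:start} with $y=0$. Since $S^0$ and $S^1$ vanish at $x=0$, we get $f^-=0$. Let $U_k$ be the field \eqref{eq:rep} with the first $k$ inputs only. We choose these inputs successively so that
\begin{equation}\label{eq:ind}
U_k=U^0\ \text{ for }t<0,\qquad U_k=U^1\ \text{ for }t>T,\qquad 0\le x\le a_{k+1}.
\end{equation}
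For $k=0$ this follows from $a_1\le\lambda$ and the support of $M(x,0)$.

Assume \eqref{eq:ind} for $k-1$, and write $(a,b)=(a_k,b_k)$. Let $(\alpha,\beta)$ be the transform of $U_{k-1}(a)-U^0(a)$, a signal vanishing for $t<0$. By \eqref{eq:Mc}, there is $\gamma>0$ such that $|V^+(b)|\le\frac12|V^+(a)|$ for $\re z\ge\gamma$. Therefore
\[
\hat f^0=\frac{\beta V^+(a)-\alpha S^+(a)}{V^+(a)-V^+(b)}
\]
defines a real signal $f^0\in e^{\gamma t}L^2$ vanishing for $t<0$. With $f^0$ in place of $f_k$, the transform of $U_k-U^0$ at $x\ge a$ is
\begin{equation}\label{eq:causal}
\frac{\alpha U^+(x)-\hat f^0V^+(b)M(x,a)e_2}{V^+(a)}+\mathbf 1_{x\ge b}\,\hat f^0M(x,b)e_2 .
\end{equation}
To check this, note that the first term equals $(\alpha,\beta-\hat f^0)$ at $x=a$.

For $a\le x\le b$, the vector \eqref{eq:causal} is bounded by $C(|\alpha|+|\beta|)$, by \eqref{eq:Ma} and \eqref{eq:Mc}. For $x\ge b$ its determinant with $U^+(x)$ is zero, because $\det[U^+(x),M(x,p)e_2]=V^+(p)$. There it is a multiple of $U^+(x)$ with a factor independent of $x$, and \eqref{eq:Mc} gives the same bound. Hence \eqref{eq:causal} lies in $H^2$. The input $f^0$ thus makes $U_k=U^0$ for $t<0$ on the whole rod.

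The symmetry $(t,V,S)\mapsto(T-t,-V,S)$ gives an input $f^1$ that vanishes for $t>T$ and makes $U_k=U^1$ for $t>T$. Set
\[
f_k=\chi f^0+(1-\chi)f^1 .
\]
This function is in $L^2$ and is supported in $[0,T]$. The difference $f_k-f^0$ vanishes for $t<\lambda$. Its contribution to \eqref{eq:rep} therefore vanishes for $t<0$ when $x\le a_{k+1}\le a+\lambda$. The same argument applies to $f_k-f^1$ for $t>T$. This proves \eqref{eq:ind}, and for $k=N$ Lemma~\ref{le:2} applies.
\end{proof}

The factor $2$ cannot be lowered, whatever fraction of the rod is covered.

\begin{theorem}\label{th:2}
Let $Z=1$, $N\ge5$, and $L=N\lambda$. Let the elements have a common width $w\le\lambda$ and be placed with period $\lambda$. Then
\[
2\lambda-\frac{4w}{N-2}\le T^*\le2\lambda .
\]
If $j\lambda\in w\mathbb Z$ for some integer $1\le j\le N-3$, then $T^*=2\lambda$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{th:1}. Let $h=T/2<\lambda$, and let $x_k$ be the midpoints of the elements. Suppose that a nonzero function
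\[
u(x)=\sum_{k=2}^{N-1}u_k(x-x_k),\qquad u_k\in C_c^\infty(h-\lambda,\lambda-h)\ \text{ even},
\]
satisfies $\sum_{i\in\mathbb Z}u(x+iw)=0$. Then $\psi(x)=\sum_{i\ge0}u(x-w/2-iw)$ is supported in $(h,L-h)$, and $u(x)=\psi(x+w/2)-\psi(x-w/2)$. The function
\[
\phi(t,x)=\psi(x+t-h)-\psi(x-t+h)
\]
is a nonzero solution of the wave equation and vanishes near the rod ends for $0\le t\le T$. On $[x_k-h,x_k+h]$ only the $k$th term of $u$ can be nonzero, so
\[
\phi(t,b_k)-\phi(t,a_k)=u(x_k+t-h)-u(x_k-t+h)=0 .
\]
By \eqref{eq:motion}, every motion satisfies $\frac{\mathrm d}{\mathrm dt}\int(r\phi_x+v\phi_t)\dd x=\int f\phi_x\dd x=0$. A nonzero functional of the state is conserved, and the rod is not controllable.

It remains to find $u$. Let $\omega$ be an even bump with sufficiently small support. If $j\lambda\in w\mathbb Z$ and $1\le j\le N-3$, then $u=\omega(x-x_2)-\omega(x-x_{2+j})$ works for every $h<\lambda$. In general, Dirichlet's approximation theorem gives $1\le j\le(N-3)/2$ and $|\delta|\le2w/(N-2)$ with $j\lambda-\delta\in w\mathbb Z$. Then
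\[
u=\omega(x-x_2)+\omega(x-x_{2+2j})-\omega(x-x_{2+j}+\delta)-\omega(x-x_{2+j}-\delta)
\]
works whenever $h<\lambda-|\delta|$.
\end{proof}

\subsection{Bounds Independent of the Number of Elements}

The proof of Theorem~\ref{th:1} takes $N$ steps, and its constants deteriorate as the widths shrink. For uniform bounds we use the elements in pairs.

Consider elements $(a,b)$ and $(a',b')$, $b<a'$, of widths $w$ and $w'$. To the right of the pair, a column $\mathbf f$ of two inputs adds to \eqref{eq:rep} the passive field $B(x)\mathbf f$, where
\[
B(x)=\big[\,M(x,b)(\Id-M(b,a))e_2,\ \ M(x,b')(\Id-M(b',a'))e_2\,\big].
\]
We define $B(x)$ by this formula for all $x\in[0,L]$. Its kernel is supported in $|t|\le\max\{|x-a|,|x-b'|\}$. Since $\det[M(x,p)e_2,M(x,p')e_2]=e_1^{\rm T}M(p',p)e_2$, the determinant
\begin{equation}\label{eq:Delta}
\Delta=\det B(x)=e_1^{\rm T}\big(M(b',a')-\Id\big)M(a',b)\big(\Id-M(b,a)\big)e_2
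\end{equation}
does not depend on $x$. Its kernel is supported in $|t|\le b'-a$. Put $g_w(z)=|1-e^{-zw}|$.

\begin{lemma}\label{le:3}
There are $\varepsilon_0,C>0$, depending only on $Z$, with the following property. Let $\gamma\ge1$ and
\[
w,w'\le1/\gamma\le a'-b,\qquad \nu(a,b')\le\varepsilon_0,\qquad \nu(a,b)\le\varepsilon_0\gamma w,\qquad \nu(a',b')\le\varepsilon_0\gamma w' .
\]
Then, for $\re z\ge\gamma$,
\begin{equation}\label{eq:pair}
g_w\ge\frac{\gamma w}2,\qquad |M(b,a)-\Id|\le Cg_we^{w\re z},\qquad |\Delta|\ge C^{-1}g_wg_{w'}e^{(b'-a)\re z}.
\end{equation}
The first two bounds hold for the second element as well. For $\re z\le-\gamma$, the same bounds hold with $g_w$, $g_{w'}$, and the exponentials evaluated at $-z$.
\end{lemma}

\begin{proof}
We have $g_w\ge1-e^{-\gamma w}\ge\gamma w/2$, and hence $\nu(a,b)\le2\varepsilon_0g_w$. Let $\zeta=Z(a+)$. All values of $Z$ on $(a,b')$ are within $C\varepsilon_0$ of $\zeta$. By \eqref{eq:Mconst} and \eqref{eq:Mb},
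\[
|M_\zeta(w)-\Id|\le Cg_we^{w\re z},\qquad |M(b,a)-M_\zeta(w)|\le C\varepsilon_0g_we^{w\re z}.
\]
The same holds for the second element: compare first with $M_{Z(a'+)}(w')$ by \eqref{eq:Mb}, and then with $M_\zeta(w')$ by \eqref{eq:Mconst}. Similarly, $|M(a',b)-M_\zeta(a'-b)|\le C\varepsilon_0e^{(a'-b)\re z}$. Substitution into \eqref{eq:Delta} yields
\[
|\Delta-\Delta_\zeta|\le C\varepsilon_0g_wg_{w'}e^{(b'-a)\re z},
\]
where the determinant for the constant impedance $\zeta$ is
\[
\Delta_\zeta=-\frac{e^{z(b'-a)}}{2\zeta}\,(1-e^{-zw})(1-e^{-zw'})\big(1-e^{-z(a'+b'-a-b)}\big).
\]
The last factor has modulus at least $1-e^{-2}$. This proves \eqref{eq:pair} for small $\varepsilon_0$. Finally, replacing $z$ by $-z$ conjugates $M$ by $\operatorname{diag}(1,-1)$.
\end{proof}

\begin{theorem}\label{th:3}
Assume \eqref{eq:A}, and let $T>\ell$. There is a constant $C$, depending only on $Z$, $\theta$, and $T$, such that for all sufficiently large $n$ the following holds. For every pair of states, Problem~\ref{pr:1} has a solution with
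\begin{equation}\label{eq:unif}
\max_k\|f_k\|_{L^2(I_T)}+\|f^-\|_{L^2(I_T)}+\|f^+\|_{L^2(I_T)}+\|v\|_{H^1(\Omega)}\le CD .
\end{equation}
\end{theorem}

\begin{proof}
\textit{Step I. Choice of the elements.} Call a point usable if it is a continuity point of $Z$ and a density point of $\{\theta>0\}$. Every subinterval longer than $\ell$ contains such a point. Cut $I_L$ into pieces shorter than $(T-\ell)/2$, and take one usable point from each piece that has any. Together with the rod ends, this gives points
\[
0=\xi_0<\xi_1<\dots<\xi_m<\xi_{m+1}=L
\]
whose consecutive distances are less than $T$. Fix $\eta>0$ so small that
\[
2\eta<\xi_{i+1}-\xi_i\le T-12\eta\quad(0\le i\le m),\qquad \nu(\xi_i-\eta,\xi_i+\eta)\le\varepsilon_0\quad(1\le i\le m).
\]
Put $y_i=(\xi_i+\xi_{i+1})/2$ and $R=T/2-5\eta$. Every point of $(\xi_i-\eta,\xi_{i+1}+\eta)$ is within $R$ of $y_i$.

Next fix $\eta'\in(0,\eta)$ and $\mu>0$ so that $\theta$ has integral at least $3\mu$ over each of the $2m$ windows
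\[
(\xi_i-\eta,\xi_i-\eta'),\qquad(\xi_i+\eta',\xi_i+\eta),\qquad 1\le i\le m .
\]
Let $\gamma=\max\{1,1/\eta',\nu(0,L)/(\varepsilon_0\mu)\}$, and call an element regular if $\nu(a_k,b_k)\le\varepsilon_0\gamma w_k$. The other elements have total width at most $\mu$. By \eqref{eq:A}, for large $n$ all widths are at most $1/\gamma$, and the regular elements inside each window have total width at least $\mu$.

Select one regular element in each window, and set all other inputs to zero. The pair near $\xi_i$ satisfies the hypotheses of Lemma~\ref{le:3}. The constants below depend neither on $n$ nor on the selection.

\textit{Step II. Construction of the inputs.} Let $\chi$ equal $1$ for $t\le T/2-\eta$ and $0$ for $t\ge T/2+\eta$. We construct passive fields $W_0,\dots,W_m$ such that
\begin{equation}\label{eq:focus}
W_i(y_i)=\begin{cases}U^0(y_i),&t<T/2-3\eta,\\ U^1(y_i),&t>T/2+3\eta,\end{cases}\qquad \|W_i\|_*\le CD .
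\end{equation}
For $W_0$ take \eqref{eq:start} with $y=y_0$; the bound follows from \eqref{eq:free}.

Suppose that $W_{i-1}$ is known, and let $B$ and $\Delta$ refer to the $i$th pair. Solve the convolution equations
\[
\Delta q^0=(U^0-W_{i-1})(y_i),\qquad \Delta q^1=(U^1-W_{i-1})(y_i)
\]
by dividing the transforms by $\Delta$, in $\re z\ge\gamma$ and in $\re z\le-\gamma$ respectively. The right sides vanish for $t<-L$ and for $t>T+L$ respectively. By \eqref{eq:pair}, $1/\Delta$ is bounded in both half-planes, so $q^0$ and $q^1$ vanish on the same sets. With $\adj$ denoting the adjugate matrix, define
\[
q=\chi q^0+(1-\chi)q^1,\qquad \mathbf f=\adj B(y_i)\,q,\qquad W_i=W_{i-1}+B\mathbf f .
\]
Then
\[
W_i(y_i)=W_{i-1}(y_i)+\Delta q=U^0(y_i)+\Delta(q-q^0).
\]
Here $q-q^0$ vanishes for $t<T/2-\eta$, and the kernel of $\Delta$ lies in $|t|\le2\eta$. This gives the first equality in \eqref{eq:focus}. The second follows in the same way from $q-q^1$.

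To locate the support of $\mathbf f$, note that $B(y_i)=M(y_i,y_{i-1})B(y_{i-1})$ and $\adj M=M^{-1}$. Consequently,
\[
\mathbf f=\Delta^{-1}\adj B(y_{i-1})\,(U^0-W_{i-1})(y_{i-1})+\adj B(y_i)\,(q-q^0),
\]
where $\Delta^{-1}$ is taken in the right half-plane. The kernels of both adjugates lie in $|t|\le R$. Hence both terms vanish for $t<T/2-3\eta-R=2\eta$. By symmetry, $\mathbf f$ is supported in $[2\eta,T-2\eta]$.

Now form the field \eqref{eq:rep} from $W_0$ and the inputs of all pairs. On the part of the rod that follows the first $i$ pairs and precedes the others, it equals $W_i$. This part is within $R$ of $y_i$. On the span $(a,b')$ of the $i$th pair, which is within $R$ of $y_{i-1}$, the field differs from $W_{i-1}$ by convolutions of the inputs with kernels in $|t|\le2\eta$. In both cases it equals $U^0$ for $t<0$ and $U^1$ for $t>T$. By Lemma~\ref{le:2} it solves Problem~\ref{pr:1}.

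\textit{Step III. Estimates for one selection.} We verify the bound in \eqref{eq:focus} at the $i$th step. Put $g=g_wg_{w'}$, and take $L^2$ norms of transforms on the line $\re z=\gamma$. By \eqref{eq:pair} and the bound on $W_{i-1}$, we have $\|g\hat q^0\|\le CD$. For $z,z'$ on this line,
\[
g_w(z)\le g_w(z')+w|z-z'|\le(1+2|z-z'|)\,g_w(z'),
\]
so $g(z)\le(1+2|z-z'|)^2g(z')$. Since $q^0$ vanishes for $t<-L$, the factor $\chi$ in $\chi q^0$ may be replaced by a fixed function in $C_c^\infty(\mathbb R)$. Multiplication by it convolves $\hat q^0$ with a rapidly decreasing function. Young's inequality gives
\[
\|g\,\widehat{\chi q^0}\|\le CD .
\]

Up to sign, the first row of $\adj B$ consists of the entries of the second column of $B$. On our line these are bounded by $Cg_{w'}$. Thus the contribution $\varphi$ of $\chi q^0$ to the first input satisfies $\|g_w\hat\varphi\|\le CD$. By \eqref{eq:pair}, both $w\|\hat\varphi\|$ and $\|(\Id-M(b,a))e_2\hat\varphi\|$ are at most $CD$.

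The second input is treated in the same way, and so are the contributions of $(1-\chi)q^1$, on the line $\re z=-\gamma$. All these contributions are supported in a fixed bounded interval, so the exponential weights can be dropped. For each selected element we obtain
\begin{equation}\label{eq:thin}
\|f_k\|_{L^2}\le CD/w_k,\qquad \|(\Id-M(b_k,a_k))e_2f_k\|_{L^2}\le CD .
\end{equation}
The second bound gives $\|W_i\|_*\le CD$ and completes the induction, which has the fixed number $m$ of steps. By \eqref{eq:rep} and \eqref{eq:thin}, $\|U(x)\|_{L^2(I_T)}$ is at most $CD$ outside the selected elements, and at most $CD/w_k$ inside a selected element of width $w_k$. In particular, the end loads have norms at most $CD$.

\textit{Step IV. Averaging.} In each window choose a regular element at random, independently and with probability proportional to its width. The $k$th element is selected with probability at most $w_k/\mu$. The mean of the resulting motions is a finite convex combination of solutions of Problem~\ref{pr:1}, and so is a solution. For this mean,
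\[
\|f_k\|_{L^2(I_T)}\le\frac{w_k}{\mu}\cdot\frac{CD}{w_k}=\frac{CD}\mu,\qquad \|U(x)\|_{L^2(I_T)}\le CD+\frac{CD}\mu
\]
for all $k$ and $x$, and the bound on the loads is unchanged. Together with $v(0,\cdot)=v_0$, this proves \eqref{eq:unif}.
\end{proof}

\section{Optimal Motions and Their Limit}\label{sec:4}

\subsection{Solution of the OCP for a Fixed Arrangement}

\begin{theorem}\label{th:4}
If Problem~\ref{pr:1} is solvable, in particular if $T>2\lambda$, then Problem~\ref{pr:2} has a unique optimal displacement. The optimal inputs are unique if the arrangement has a gap. Otherwise they are unique up to adding one signal to all $f_k$ and $f^\pm$.
\end{theorem}

\begin{proof}
Let $\mathcal H$ be the space of displacements of motions that join the zero state to itself. On $\mathcal H$, the norm $E^{1/2}$ is equivalent to that of $H^1(\Omega)$. Extend the field of such a motion by zero in time. The edges of the elements cut $I_L$ into finitely many intervals $J$. On each of them the extended field solves \eqref{eq:side}, and the Fourier transform in $t$ shows that $U(x)=M(x,x')U(x')$ for $x,x'\in J$. Averaging over $x'$ bounds the $L^2$ norms of the traces of $S$ at the ends of $J$ by $C|J|^{-1/2}E^{1/2}$.

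The total force $S+f=r_t$ has no jumps and equals $f^\pm$ at the rod ends. Consider the list consisting of $f^-$, the values of $f$ on the successive intervals $J$, and $f^+$. Differences of its consecutive members are therefore bounded by a multiple of $E^{1/2}$. If there is a gap, one member is zero. If not, subtracting $f^-$ from all members does not change $v$, and we may assume $f^-=0$.

In both cases the inputs, and then $r\in H^1(\Omega)$, are bounded linear functions of $v\in\mathcal H$. So $\mathcal H$ is closed in $H^1(\Omega)$. The admissible displacements form a translate of $\mathcal H$, and the projection theorem completes the proof.
\end{proof}

\subsection{Mean Energy Decomposition and the Limit Problem}

When the elements are fine, the elastic force $Zv_x$ oscillates between a value $s$ in the gaps and a value $\sigma$ in the elements. This leads to the following problem. In it, $s$ is ignored where $\theta=1$, and $\sigma$ is ignored where $\theta=0$.

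\begin{problem}\label{pr:3}
Among the triples $(v,s,\sigma)$ with $v\in H^1(\Omega)$ and $\sqrt{1-\theta}\,s,\sqrt\theta\,\sigma\in L^2(\Omega)$, minimize
\[
E_\theta[v,s,\sigma]=\frac1{2T}\int_\Omega\Big(Zv_t^2+\frac{(1-\theta)s^2+\theta\sigma^2}{Z}\Big)\dd\Omega
\]
subject to $v(0,\cdot)=v_0$, $v(T,\cdot)=v_1$, and the existence of $r\in L^2(I_T;H^1(I_L))$ and $c_1\in\mathbb R$ such that
\begin{gather}
r_x=Zv_t,\qquad Zv_x=(1-\theta)s+\theta\sigma\qquad\text{a.e. in }\Omega,\label{eq:lim1}\\
r=r_0+\int_0^ts\dd\tau,\qquad r_0+\int_0^Ts\dd\tau=r_1+c_1\qquad\text{a.e. where }\theta<1.\label{eq:lim2}
\end{gather}
\end{problem}

Let $E_n^*$ be the optimal value of Problem~\ref{pr:2} for the $n$th arrangement, with $E_n^*=\infty$ if Problem~\ref{pr:1} has no solution.

\begin{theorem}\label{th:5}
Assume \eqref{eq:A}.

\textup{(i)} Let $T>\ell$. For every pair of states, Problem~\ref{pr:3} has a unique solution $(v^*,s^*,\sigma^*)$, and $E_n^*$ tends to its value $E_\theta^*$. The optimal displacements $v^n$ converge to $v^*$ weakly in $H^1(\Omega)$, the velocities converge strongly in $L^2(\Omega)$, and
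\begin{equation}\label{eq:defect}
\int_\Omega Z(v^n_x-v^*_x)^2\dd\Omega\ \longrightarrow\ \int_\Omega\frac{\theta(1-\theta)}{Z}(s^*-\sigma^*)^2\dd\Omega .
\end{equation}

\textup{(ii)} Let $T<\ell$. For the unit shift $v_0=0$, $v_1=1$, $p_0=p_1=0$, we have $E_n^*\to\infty$.
\end{theorem}

\begin{proof}
\textit{Step I. Lower bound.} Let $(v^n,r^n)$ solve Problem~\ref{pr:1} with bounded energies along a subsequence, and put $S^n=Zv^n_x$. Passing to a further subsequence, we may assume that $v^n\rightharpoonup v$ in $H^1(\Omega)$, and that $\theta_nS^n$ and $(1-\theta_n)S^n$ converge weakly in $L^2(\Omega)$. For $\phi\in L^2(\Omega)$, the Cauchy--Schwarz inequality gives
\[
\Big|\lim\int_\Omega\frac{\theta_nS^n\phi}Z\Big|^2\le\int_\Omega\frac{\theta\phi^2}Z\cdot\liminf\int_\Omega\frac{\theta_n(S^n)^2}Z .
\]
By the Riesz theorem, the first weak limit has the form $\theta\sigma$, with $\int\theta\sigma^2/Z\le\liminf\int\theta_n(S^n)^2/Z$. Likewise, the second has the form $(1-\theta)s$, with the corresponding inequality. So the second equation in \eqref{eq:lim1} holds, and
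\begin{equation}\label{eq:liminf}
E_\theta[v,s,\sigma]\le\liminf E[v^n].
\end{equation}
This inequality holds for the kinetic and elastic parts separately. The traces $v_0,v_1$ pass to the limit.

If $\theta=1$ a.e., take $r=\int_0^xZv_t\dd x'$. Otherwise the total length of the gaps stays bounded away from zero for large $n$. Since $f=0$ in the gaps,
\[
(1-\theta_n)\Big(r^n-r_0-\int_0^tS^n\dd\tau\Big)=0,\qquad
(1-\theta_n)\Big(r_1+c_1^n-r_0-\int_0^TS^n\dd\tau\Big)=0 .
\]
Together with $r^n_x=Zv^n_t$, these relations bound $r^n$ in $L^2(I_T;H^1(I_L))$ and $c_1^n$ in $\mathbb R$. Let $r$ and $c_1$ be weak limits along a subsequence. For $\alpha\in L^2(I_T)$, the functions $\int\alpha r^n\dd t$ converge weakly in $H^1(I_L)$, and hence uniformly. Thus $(1-\theta_n)r^n\rightharpoonup(1-\theta)r$, and \eqref{eq:lim2} follows. The triple $(v,s,\sigma)$ is admissible in Problem~\ref{pr:3}.

\textit{Step II. Approximation with the exact initial state.} Let $\Xi=(v,s,\sigma)$ be any admissible triple, and let $\varepsilon>0$. We measure triples in the norm $\|v\|_{L^2(\Omega)}+E_\theta^{1/2}$. We claim that there are a triple $(\tilde v,\tilde s,\tilde\sigma)$ within $\varepsilon$ of $\Xi$, with $\tilde s,\tilde\sigma\in L^2(\Omega)$, and motions $u^n$ of the $n$th arrangement starting from $(v_0,p_0)$, such that
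\begin{equation}\label{eq:rec}
u^n\to\tilde v,\qquad u^n_t\to\tilde v_t,\qquad Zu^n_x-(1-\theta_n)\tilde s-\theta_n\tilde\sigma\to0\qquad\text{in }L^2(\Omega).
\end{equation}
No terminal condition is required or used in this step. The free vibration $v^0$ is a motion of every arrangement and corresponds to the triple $(v^0,S^0,S^0)$. After subtracting it, we may assume that the initial state is zero.

Extend $v,r,s,\sigma$ by zero to $t<0$, and convolve in time with a smooth averaging kernel supported in a short interval $(0,\delta)$. This changes the triple arbitrarily little and preserves \eqref{eq:lim1} and the first relation in \eqref{eq:lim2}. Now $v$ and $r$ are smooth functions of $t\le T$ with values in $H^1(I_L)$, and they vanish for $t\le0$. The function $F=r_t-\sigma$ is smooth in $t$ with values in $L^2(\theta\dd x)$, and $r_t=Zv_x+\theta F$. Thus $v$ solves
\begin{equation}\label{eq:wave}
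Zv_{tt}=(Zv_x+f)_x,\qquad (Zv_x+f)|_{x=0}=f^-,\qquad (Zv_x+f)|_{x=L}=f^+
\end{equation}
with $f=\theta F$ and smooth loads. Moreover, $s=Zv_x+\theta F$ and $\sigma=s-F$.

For data that are smooth in time and vanish for $t\le0$, problem \eqref{eq:wave} has a unique solution vanishing for $t\le0$. The energy identity, after one integration by parts in time, gives
\begin{equation}\label{eq:energy}
\sup_{t\le T}\big(\|v\|_{H^1(I_L)}+\|v_t\|_{L^2(I_L)}\big)\le C\big(\|f\|_{H^1(I_T;L^2)}+\|f^-\|_{H^1}+\|f^+\|_{H^1}\big).
\end{equation}
The same estimate applies to all time derivatives.

Approximate $F$ in $H^1(I_T;L^2(\theta\dd x))$ by a finite sum $\tilde F=\sum_j\alpha_j(t)\phi_j(x)$, where the $\phi_j$ are continuous on $[0,L]$ and the $\alpha_j$ are smooth and vanish for $t\le0$. Let $\tilde v$ solve \eqref{eq:wave} with $f=\theta\tilde F$ and the same loads. Put $\tilde s=Z\tilde v_x+\theta\tilde F$ and $\tilde\sigma=\tilde s-\tilde F$. By \eqref{eq:energy}, this triple can be made $\varepsilon$-close to $\Xi$.

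For the $n$th arrangement, take the inputs $f_k(t)=\tilde F(t,a_k)$ and again the same loads. Denote the force by $f^n$ and the solution by $u^n$. By \eqref{eq:A}, $f^n-\theta_n\tilde F\to0$ uniformly, and so $f^n\rightharpoonup\theta\tilde F$. By \eqref{eq:energy}, the functions $u^n$, $u^n_t$, and
\[
Zu^n_x+f^n=f^-+\int_0^xZu^n_{tt}\dd x'
\]
are bounded in $H^1(\Omega)$, and hence precompact in $L^2(\Omega)$. Uniqueness for \eqref{eq:wave} identifies their limits as $\tilde v$, $\tilde v_t$, and $\tilde s$. This proves \eqref{eq:rec}.

\textit{Step III. Matching both states.} Let $T>\ell$. By time reversal, Step~II also gives motions $\bar u^n$ that end at $(v_1,p_1)$ and satisfy \eqref{eq:rec} with another triple $\varepsilon$-close to $\Xi$. Since $\theta_n$ takes only the values $0$ and $1$, relations of the form \eqref{eq:rec} imply that the energies tend to the value of $E_\theta$ on the triple. Applying this to $\bar u^n$ and to $d^n=u^n-\bar u^n$, we get
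\[
\lim E[\bar u^n]^{1/2}\le E_\theta[\Xi]^{1/2}+\varepsilon,\qquad \limsup\|d^n\|_{H^1(\Omega)}\le C\varepsilon .
\]

Fix $T'\in(\ell,T)$. For large $n$ there is $t_n\in(0,T-T')$ at which the state of $d^n$ has norm at most $C\varepsilon$. Define a motion $\tilde d^n$ that coincides with $d^n$ until $t_n$, is brought to zero on $(t_n,t_n+T')$ by Theorem~\ref{th:3}, and then stays at rest. Then $\|\tilde d^n\|_{H^1(\Omega)}\le C\varepsilon$, with $C$ independent of $n$ and $\varepsilon$. The motion $\bar u^n+\tilde d^n$ solves Problem~\ref{pr:1} exactly. Letting $n\to\infty$ and then $\varepsilon\to0$, we find
\begin{equation}\label{eq:limsup}
\limsup E_n^*\le E_\theta[\Xi]\qquad\text{for every admissible }\Xi .
\end{equation}

\textit{Step IV. Proof of \textup{(i)}.} By Theorems~\ref{th:3} and~\ref{th:4}, the optimal motions exist for large $n$ and have bounded energies. By \eqref{eq:liminf} and \eqref{eq:limsup}, every limit triple obtained from them in Step~I minimizes $E_\theta$. The minimizer is unique, because the constraints are affine and $E_\theta^{1/2}$ is a Hilbert norm on differences of admissible triples. Hence the whole sequence $v^n$ converges weakly, and $E_n^*\to E_\theta^*$.

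The kinetic and elastic parts must then converge separately. The first gives strong convergence of the velocities. The second gives \eqref{eq:defect}, in view of the identity
\begin{equation}\label{eq:split}
(1-\theta)s^2+\theta\sigma^2=(Zv_x)^2+\theta(1-\theta)(s-\sigma)^2 .
\end{equation}

\textit{Step V. Proof of \textup{(ii)}.} If $E_n^*$ had a bounded subsequence, Step~I would give an admissible triple. Let $J$ be an interval with $|J|>T$ on which $\theta=0$. On $I_T\times J$ we have $r_x=Zv_t$ and $r_t=Zv_x$, so
\[
(Zv^2+r^2/Z)_t=(2vr)_x,\qquad |2vr|\le Zv^2+r^2/Z .
\]
Integration shows that $v=0$ in the characteristic triangle with base $\{0\}\times J$. The same argument for $(v-1,r-c_1)$ shows that $v=1$ in the triangle with base $\{T\}\times J$. These triangles overlap because $|J|>T$, which is a contradiction.
\end{proof}

The threshold $\ell$ need not be the limit of the critical times. For periodic elements with $\lambda\to0$ and $w/\lambda\to0$, Theorem~\ref{th:1} gives $T^*\to0$. Yet $\theta=0$, and the cost of a shift diverges for every $T<L$.

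\subsection{Examples of the Limit Problem}

\emph{Full coverage.} If $\theta=1$, condition \eqref{eq:lim2} is void. For every $T>0$, the optimal displacements converge strongly in $H^1(\Omega)$ to the weak solution of
\[
Zv_{tt}+(Zv_x)_x=0,\qquad v(0,\cdot)=v_0,\quad v(T,\cdot)=v_1,\quad Zv_x|_{x=0,L}=0 .
\]
The limit does not depend on $p_0$ and $p_1$, although every $v^n$ attains these momenta exactly.

The example in \cite{KG,KG22} has $Z=1$ on $(-1,1)$, $v_0=\cos3x$, and $v_1=0$. The mean value of $v_0$ is $\frac13\sin3$, and its coefficient at $\cos j\pi x$ is $6(-1)^j\sin3/(9-j^2\pi^2)$. Separation of variables gives
\[
\lim_{N\to\infty}TE_N^*=\frac{\sin^23}{9T}+18\pi\sin^23\sum_{j=1}^\infty\frac{j\coth(j\pi T)}{(j^2\pi^2-9)^2},
\]
which is about $1.49$ for $T=2$. This settles, for each fixed horizon, the question of convergence raised in \cite{KG22}.

\emph{Partial coverage.} Suppose that $\theta$ is bounded away from $0$ and $1$, and put $f=\theta(s-\sigma)$. By \eqref{eq:split}, Problem~\ref{pr:3} becomes
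\begin{equation}\label{eq:LQ}
\frac1{2T}\int_\Omega\Big(Zv_t^2+Zv_x^2+\frac{1-\theta}{\theta}\,\frac{f^2}Z\Big)\dd\Omega\to\min,\qquad r_x=Zv_t,\quad r_t=Zv_x+f,
\end{equation}
over $f\in L^2(\Omega)$ and $v,r\in H^1(\Omega)$, with all the initial and terminal conditions of Problem~\ref{pr:1}. The additional term is the energy of the strain oscillations between the elements and the gaps.

Take $Z=1$, a constant $\theta\in(0,1)$, and the unit shift. Then
\begin{equation}\label{eq:shift}
\frac LT+(1-\theta)\frac{L^3}{T^3}\ \le\ 2TE_\theta^*\ \le\ \frac{6L}{5T}+\frac{1-\theta}\theta\,\frac{L^3}{T^3}.
\end{equation}
For the upper bound, insert $v=3(t/T)^2-2(t/T)^3$ and $r=(x-L/2)v_t$ into \eqref{eq:LQ}. For the lower bound, $\int_\Omega v_t^2\ge L/T$ by the Cauchy--Schwarz inequality. Let $\Phi$ be $\int_0^tr\dd\tau$ minus its mean in $x$. It passes from $0$ to $x-L/2$ with zero time derivative at both ends, and a cubic in $t$ minimizes $\int\Phi_{tt}^2\dd t$ under these conditions. Hence
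\[
\int_\Omega s^2\dd\Omega\ge\int_\Omega\Phi_{tt}^2\dd\Omega\ge\frac{12}{T^3}\int_0^L\Big(x-\frac L2\Big)^2\dd x=\frac{L^3}{T^3},
\]
which proves \eqref{eq:shift}. With full coverage, $2TE_1^*=L/T$. Any fixed proportion of gaps therefore raises the limiting mean energy of a fast shift from order $T^{-2}$ to order $T^{-4}$.

\section{Conclusions and Outlook}\label{sec:5}

For a rod with impedance of bounded variation, controllability and unique solvability of the OCP beyond twice the pitch do not require equal elements or full coverage. As the elements shrink, the limiting density determines both the threshold $\ell$ for uniform controllability and the limit of the optimal motions above it. For partial coverage, the continuum model that matches the finite systems contains the control penalty in \eqref{eq:LQ}.

Several questions are not settled here. The borderline horizon $T=\ell$ is not treated, and the constant in \eqref{eq:unif} has not been optimized in $T$. For a fixed arrangement with gaps, we have determined the critical time exactly only in the commensurate periodic case of Theorem~\ref{th:2}, and we give no symbolic formula for the optimal inputs. Rates of convergence in Theorem~\ref{th:5}, pointwise constraints on the inputs, and rods with no end load are natural subjects for further study.

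\end{document}
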